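# On the Optimal Use of a Finite Cache in Streaming Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In streaming federated learning (SFL), each of $K$ clients receives $B_s$ samples per round, caches at most $B$ samples, and sees label proportions that stay correlated for $\Gamma$ rounds. We propose a cache update rule that uses every sample at most once and spends scarce labels slowly. For smooth non-convex objectives, its expected squared gradient norm after $T$ rounds is $O(1/\sqrt{KB_sT})+O(T^{-2/3})$. The leading term does not depend on the correlation time, the number of classes or the cache size. We also prove a lower bound for all cache rules and all first-order methods, with sample reuse allowed. In the high-accuracy regime, the two bounds determine the round complexity in every parameter. Two of its three terms are tight up to constants. The third, which is the cost of the finite cache, is tight up to a factor $\log^2(KB)$.

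## I. Introduction

Clients in federated learning often learn from a stream that they cannot store. Wang, Bian and Xu [1] formalized this setting as SFL. They studied three cache update rules, FIFO, SRSR and DRSR, and bounded the convergence error by the gap between the cached and long-term label distributions.

Two obstacles remain. The first is **Label Shortage**: a class can disappear from the stream for a long time. The bounds of [1] for FIFO and SRSR consequently do not vanish as $T$ grows. The second is **Sample Reuse**: DRSR bridges a shortage by training repeatedly on old samples. The model then depends on those samples, so their gradients are no longer unbiased.

We address both obstacles and determine how much a cache can help. Our contributions are the following.

1. We propose the Rationed Single-Use (RSU) rule and prove convergence with any fixed cache (Theorem 1). The label streams need only the second-moment condition of [1]. We assume no mixing, no independence of labels across clients and no bounded dissimilarity.
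2. We prove a lower bound that allows arbitrary cache rules, sample reuse, local computation and communication (Theorem 2).
3. We combine the two into a nearly tight trade-off among rounds, cache size and correlation time (Corollary 1).

Section II reviews earlier work and Section III states the model. Section IV describes RSU, Section V analyzes it, and Section VI gives the lower bound. Section VII concludes. Proofs are in the appendices.

## II. Related Work

The closest work is [1], which we compare with in Section V. Marfoq et al. [2] and Zhao and Liang [3] study limited client memory for independent streams. Their excess-risk bounds depend on the complexity of the hypothesis class.

For non-convex learning from Markovian data, the bounds of [4]–[6] multiply the $\epsilon^{-4}$ sample complexity by a mixing time or an inverse spectral gap. This includes the federated result of Huynh et al. [4]. These works allow the features themselves to be correlated. We show that when the dependence passes through the labels, this factor leaves the $\epsilon^{-4}$ term. Buffers have also been analyzed for strongly monotone problems with Markovian data [7] and for shuffling stored datasets [8]. We know of no earlier matching bounds in the cache size for non-convex SFL.

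Several of our tools are borrowed. Weighting class means by class frequencies is post-stratification [13], and stratified gradients appear in [14]. Class-wise memories appear in [15], and exponential potentials for queues are classical [16]. Our lower bound uses the chain principle and soft projection of Carmon et al. [9]. It also uses the noise gating of Arjevani et al. [10], who proved the $\epsilon^{-4}$ lower bound for independent samples. Hidden stages with retained samples appear in [11], [12]. In particular, [11] uses Gaussian perturbations of hidden directions and an auxiliary run that suppresses later stages. What we add is the rationing rule and its analysis, a class-wise information condition for passing a stage, and label streams that make this condition slow to meet.

## III. Problem Formulation

### A. System Model

There are $K$ clients and $R\ge2$ labels. In round $t$, client $k$ receives a set $\mathcal S_t^k$ of $B_s$ samples. Its cache $\mathcal L_t^k$ starts empty and holds at most $B\ge2B_s$ samples.

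A *stratum* is a client–label pair $a=(k,r)$. Let $u_t^a$ be the fraction of $\mathcal S_t^k$ with label $r$, and let $\pi_a$ be its unknown long-term value. For each client, the $\pi_a$ form a probability vector. Let $n_a(I)=B_s\sum_{t\in I}u_t^a$ count the arrivals in an interval $I$ of rounds. The first assumption is that of [1].

**Assumption 1 (Limited Temporal Correlation).** There are $\delta>0$ and an integer $\Gamma\ge1$ such that, for all $a$ and $t$, $\mathbb E(u_t^a-\pi_a)^2\le\delta^2$, and $\mathbb E[(u_t^a-\pi_a)(u_{t'}^a-\pi_a)]=0$ whenever $|t-t'|>\Gamma$.

The clients form $G$ known groups of equal size, and clients in a group share their class-conditional laws. The case $G=1$ is pure label skew. The case $G=K$ imposes no relation between clients. A *type* $\alpha$ is the set of $K/G$ strata with a given group and label. Its weight is $p_\alpha=K^{-1}\sum_{a\in\alpha}\pi_a$.

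The next assumption specifies how features are sampled, which [1] leaves implicit.

**Assumption 2 (Sampling).** Given the collection $\mathcal Y$ of all labels, the samples are independent, and each sample of type $\alpha$ has a fixed law $P_\alpha$.

### B. Learning Objective

The objective is the average long-term risk of the clients,
$$f(w)=\sum_\alpha p_\alpha f_\alpha(w),\qquad f_\alpha(w)=\mathbb E_{\xi\sim P_\alpha}F(w;\xi).$$
We seek $\hat w$ with $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$. Throughout,
$$\nu=\min\{1,R\delta^2\},\qquad J=\lceil\ln(KB)\rceil,$$
and $c,C$ are positive absolute constants that may change from line to line.

## IV. Local Cache Update Rule and SFL Architecture

### A. Local Cache Update

Choose an integer $b$ with $J\le b\le B/(2R)$, and put
$$\kappa=J/b\le1,\qquad Z(q)=\kappa e^{\kappa(b-q)}.$$
Then $Z(b)=\kappa$ and $Z(0)\ge2KR$.

Each stratum has a *reserve* of $Q_a\le b$ samples that have never been evaluated. A client's reserves and its current batch fit in its cache together. Each stratum also keeps a number $z_a$. There are two operations.

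- **Deposit.** Add the sample if $Q_a<b$, and discard it otherwise. In both cases set $z_a\leftarrow\kappa+e^{-\kappa}(z_a-\kappa)$.
- **Draw at $w$.** Set $z_a\leftarrow z_a+7\kappa$. If $Q_a=0$, return $0$. Otherwise let $\mu=1/Z(Q_a)$.
  - If $\mu\ge1$, remove the $\lceil\mu\rceil$ oldest samples and return their mean gradient at $w$.
  - If $\mu<1$, then with probability $\mu$ remove the oldest sample and return its gradient divided by $\mu$. With the remaining probability return $0$.

Spending thus slows exponentially as a reserve empties.

### B. SFL Architecture

During the first $T_0=\lfloor T/2\rfloor$ rounds, all arrivals are deposited. We then set
$$z_a=Z(Q_a),\qquad \hat\pi_a=\frac1{T_0}\sum_{t\le T_0}u_t^a,\qquad \hat p_\alpha=\frac1K\sum_{a\in\alpha}\hat\pi_a.$$
The remaining rounds are divided into *epochs* $i=0,1,\dots$, during which the model $w_i$ is fixed. Each round has three steps.

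1. **Local Processing.** The arrivals of each stratum are numbered from the start of the epoch. Odd-numbered ones are deposited. Even-numbered ones are evaluated at $w_i$ and discarded. Let $e_a$ be the number evaluated so far in the epoch.

2. **Variance Test.** From the label counts, the server computes, with $1/0=\infty$,
$$\zeta_a=\min\{1/e_a,\ z_a,\ KR\},\qquad \omega_a=\frac{\hat p_\alpha\zeta_a^{-1}}{\sum_{a'\in\alpha}\zeta_{a'}^{-1}}\ \ (a\in\alpha),\qquad V=\sum_a\omega_a^2\zeta_a.$$
These weights minimize $V$ subject to $\sum_{a\in\alpha}\omega_a=\hat p_\alpha$ for all $\alpha$. With $L,\Delta,\sigma$ as in Section V, the epoch closes if
$$\sigma^2V\le \frac{L\Delta}{T}\times(\text{current length of the epoch}).\tag{1}$$

3. **Global Model Update.** If the epoch closes, each stratum forms $g_a$ according to the first entry that attains the minimum in $\zeta_a$. It is, respectively, the mean of the $e_a$ gradients, a draw at $w_i$, or $0$. The server sets $w_{i+1}=w_i-L^{-1}\sum_a\omega_ag_a$.

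If $N$ epochs have closed by round $T$, the output $\hat w$ is uniform on $w_0,\dots,w_N$.

To cover small caches we also allow $b=0$. There are then no reserves, every arrival after round $T_0$ is evaluated, and $z_a=\infty$. In this case we define $\kappa=KR$.

The weights, the closing times, $N$ and the sequence of reserve operations are all functions of $\mathcal Y$ alone.

**Proposition 1.** *Let $b>0$. Every draw is feasible, and $\mathbb E[Z(Q_a)\mid\mathcal Y]\le z_a$ at all times after round $T_0$.*

*Proof.* See Appendix A.

**Proposition 2.** *Let $X=\frac RK\sum_a(\hat\pi_a-\pi_a)^2$. Then $\mathbb EX\le CR\nu\Gamma/T$. For every interval $I$ and every $a$ with $\pi_a>0$,*
$$\Pr\left(n_a(I)\le\tfrac12\pi_aB_s|I|\right)\le\frac{60\,\Gamma\min\{\delta^2,\pi_a\}}{\pi_a^2|I|}.$$

*Proof.* See Appendix B.

## V. Convergence Analysis

**Assumption 3 (Smoothness).** $\nabla f$ is $L$-Lipschitz and $f(w_0)-\inf f\le\Delta$.

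**Assumption 4 (Gradient Moments).** For each fixed $w$ and $\xi\sim P_\alpha$, $\mathbb E\nabla F(w;\xi)=\nabla f_\alpha(w)$ and $\mathbb E\|\nabla F(w;\xi)\|^2\le\sigma^2$.

Here $\sigma$ is the constant $\sigma_M$ of [1]. Assumptions 1–4 are in force throughout this section. The first lemma reduces convergence to counting epochs, and the second does the counting.

**Lemma 1.** $\displaystyle \mathbb E\big[\|\nabla f(\hat w)\|^2\mid\mathcal Y\big]\le\frac{4L\Delta}{N+1}+2\sigma^2X.$

*Proof.* See Appendix C.

**Lemma 2.** $\displaystyle \mathbb E\frac{L\Delta}{N+1}\le C\Big(\frac{L\Delta}T+\Phi_S+\Phi_B+\Phi_\pi\Big)$, *where*
$$\Phi_S=\sqrt{\frac{L\Delta\sigma^2}{KB_sT}},\qquad \Phi_\pi=\frac{R\nu\Gamma\sigma^2}{T}+\Big(\frac{Rb\sigma}{B_sT}\Big)^2,$$
$$\Phi_B=\min\left\{\sqrt{\frac{\kappa J\nu\Gamma L\Delta\sigma^2}{KT}},\ \Big(\frac{\kappa G}{K}\Big)^{1/3}\Big(\frac{R\Gamma L\Delta\sigma}{T}\Big)^{2/3}\right\}.$$

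*Proof.* See Appendix D.

**Theorem 1.** *For every $T\ge2$ and every admissible $b$, RSU satisfies*
$$\mathbb E\|\nabla f(\hat w)\|^2\le C\Big(\frac{L\Delta}{T}+\Phi_S+\Phi_B+\Phi_\pi\Big).$$

*Proof.* Take expectations in Lemma 1, then apply Lemma 2 and Proposition 2. ∎

The term $\Phi_S$ is the rate for independent samples. The term $\Phi_B$ pays for label shortages; with $b=\lfloor B/(2R)\rfloor\ge J$, it has $\kappa\le4JR/B$. The term $\Phi_\pi$ pays for estimating the label distribution and filling the reserves. The algorithm does not need $\Gamma$ or $\delta$.

Vanishing correlations are used only through inequality (3) of Appendix B. That inequality also holds if $u_t^a$ is a function, with mean $\pi_a$, of a stationary Markov chain whose transition operator has $L^2$ norm at most $1-1/\Gamma$ on mean-zero functions. Theorem 1 therefore covers such label streams too.

In Theorem 1 of [1], the discrepancy term is of order $R^2\delta^2\sigma^2\min\{1,\Gamma B_s/B\}$ for FIFO and $R^2\delta^2\Gamma\sigma^2\log T/T$ for DRSR. A comparison with that theorem needs two caveats. Its proof applies unbiasedness at iterates that depend on the cached samples. It also produces a variance term $2EL\eta^2\eta_L^2R^2\bar\pi^2\sigma^2/K$ that is not carried into the statement. Here $E$ is the number of local steps, $\eta,\eta_L$ are the learning rates and $\bar\pi=\max_a\pi_a$.

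With that term restored and $E=1$, the optimized leading term of [1] exceeds $\Phi_S$ by a factor of order $R\bar\pi\sqrt{B_s}\ge\sqrt{B_s}$. Theorem 1 removes this factor and does not treat reused samples as fresh. The next section shows that neither local steps nor reuse can improve $\Phi_S$ in the worst case.

## VI. Optimality

An *algorithm* sees the labels as they arrive. In round $t$ it may query $F(w;\xi)$ and $\nabla F(w;\xi)$ at any points $w$, for any $\xi\in\mathcal L_{t-1}^k\cup\mathcal S_t^k$ and any $k$. Each client then keeps at most $B$ of its samples. Features are accessed only through these queries. The algorithm may be randomized, may remember and communicate every answer, and has an arbitrary finite query budget $q$.

We work in the following regime, where $c$ is sufficiently small:
$$R\ge4,\quad B\ge R,\quad \delta^2\ge\frac{20}{RB_s},\quad L\Delta\le\sigma^2,\quad \epsilon^2\le c\min\Big\{L\Delta,\frac{\nu\sigma^2}{KB}\Big\}.\tag{2}$$
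Up to a constant, the condition on $\delta$ says that independent uniform labels are admissible. The last condition asks for an accuracy below the sampling noise of the combined caches.

Let $\Lambda=\lfloor c_1L\Delta/\epsilon^2\rfloor$ and $\epsilon_*=C_1\epsilon/\sigma$. The absolute constants $c_1,C_1$ are fixed in Appendix E, before $c$ is chosen. For an interval $[t,t']$, let $n_\alpha$ count the type-$\alpha$ samples that are cached at its start or arrive during it. Call the interval *informative* if
$$\sum_\alpha\frac{p_\alpha^2}{1+n_\alpha}\le\epsilon_*^2.$$
A *chain* is a sequence of rounds $\tau_1\le\dots\le\tau_{\Lambda+1}\le T$ such that every $[\tau_j,\tau_{j+1}]$ is informative.

**Lemma 3.** *Assume (2), and fix $T$, $q$ and a label process satisfying Assumption 1. Suppose that for every algorithm, loss and choice of sample laws, no chain exists with probability at least $1/2$. Then, in a sufficiently large dimension, every algorithm has $\mathbb E\|\nabla f(\hat w)\|^2>\epsilon^2$ on some instance satisfying Assumptions 1–4 with this label process.*

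*Proof.* See Appendix E.

**Theorem 2.** *Assume (2), and define*
$$T_S=\frac{L\Delta\sigma^2}{KB_s\epsilon^4},\qquad T_\pi=\frac{R\nu\Gamma\sigma^2}{\epsilon^2},\qquad T_B=\frac{\Gamma L\Delta}{\epsilon^2}\min\left\{\frac{R\nu\sigma^2}{KB\epsilon^2},\ \sqrt{\frac{GR^3\sigma^2}{JKB\epsilon^2}}\right\}.$$
*Let $T\le c(T_S+T_B+T_\pi)$. For every $q$ there is a dimension in which every algorithm has $\mathbb E\|\nabla f(\hat w)\|^2>\epsilon^2$ on some instance satisfying Assumptions 1–4.*

*Proof.* See Appendix F.

For $G=1$, all clients in the hard instances have the same objective. These instances therefore also meet the local smoothness and dissimilarity assumptions of [1].

**Corollary 1.** *Assume (2) and $B\ge2RJ$. The least number $T^*$ of rounds that guarantees $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ in all dimensions satisfies*
$$c\,(T_S+T_B+T_\pi)\ \le\ T^*\ \le\ C\,(T_S+J^2T_B+T_\pi).$$

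*Proof.* See Appendix G.

In the first branch of the minimum, $T_B/T_S=R\nu\Gamma B_s/B$. So a cache holding about $R\nu\Gamma$ rounds of data is what makes shortages no more costly than sampling noise, up to logarithms. At higher accuracy the second branch applies, and the cost of shortages scales as $\epsilon^{-3}B^{-1/2}$.

## VII. Conclusion

Rationing unused samples gives SFL the leading convergence term of independent data with a fixed cache. The remaining dependence on cache size and correlation is nearly optimal in the regime of Corollary 1. We have not removed the factor $J^2$ or proved optimality outside that regime. RSU also needs label counts at the server and one gradient accumulator per label, and we have not evaluated it experimentally.

## Appendix A: Proof of Proposition 1

The function $1/Z$ is convex, with $1/Z(1)\le e/(2KR)\le1$ and $1/Z(b)\le b$. Hence $1/Z(q)\le q$ on $[1,b]$, so draws are feasible.

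The inequality is an equality at round $T_0$. Since the sequence of operations is determined by $\mathcal Y$, it suffices to check each operation.

A deposit replaces $Z$ by $\max\{\kappa,e^{-\kappa}Z\}\le\kappa+e^{-\kappa}(Z-\kappa)$.

A draw with $\mu\ge1$ has $\kappa\lceil\mu\rceil\le2\kappa\mu\le2$. Since $e^x-1\le3.5x$ on $[0,2]$, it increases $Z$ by at most $7\kappa\mu Z=7\kappa$. A draw with $\mu<1$ increases $Z$ in expectation by $\mu Z(e^\kappa-1)\le2\kappa$. A draw from an empty reserve leaves $Z$ unchanged. ∎

## Appendix B: Proof of Proposition 2

Let $S=\sum_{t\in I}(u_t^a-\pi_a)$ and $\bar\Gamma=2\Gamma+1$. Assumption 1 and $2|xy|\le x^2+y^2$ give
$$\mathbb ES^2\le\bar\Gamma\sum_{t\in I}\mathbb E(u_t^a-\pi_a)^2.\tag{3}$$
For one client, the sum of $\mathbb E(u_t^a-\pi_a)^2$ over labels is at most $\min\{R\delta^2,2\}\le2\nu$. Taking $I=[1,T_0]$ gives $\mathbb EX\le2R\nu\bar\Gamma/T_0$.

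The event in the second claim is $S\le-\pi_a|I|/2$. Its probability is at most $4\mathbb ES^2/(\pi_a|I|)^2$, so (3) gives the bound with $\delta^2$.

For the bound with $\pi_a$, use $(u-\pi)^2\le u+\pi$ in (3):
$$\mathbb ES^2\le\bar\Gamma(2\pi_a|I|+\mathbb ES)\le2\bar\Gamma\pi_a|I|+\tfrac12\bar\Gamma^2+\tfrac12\mathbb ES^2.$$
With $x=\bar\Gamma/(\pi_a|I|)$, the probability is at most $\min\{1,16x+4x^2\}\le20x$. Finally, $\bar\Gamma\le3\Gamma$. ∎

## Appendix C: Proof of Lemma 1

Fix a closed epoch $i$. Condition on $\mathcal Y$, the earlier coin flips and the samples evaluated in earlier epochs. This fixes $w_i$ and which samples lie in the reserves just before the draws. No sample is evaluated twice, so by Assumption 2 the $g_a$ are conditionally independent.

Call $a$ *missing* if it uses the third option or draws from an empty reserve. For any other $a\in\alpha$, $g_a$ has mean $\nabla f_\alpha(w_i)$. Its variance is at most $\sigma^2/e_a$ under the first option and $\sigma^2Z(Q_a)$ under the second.

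Since $\|\nabla f_\alpha\|\le\sigma$, the missing strata cause a squared bias of at most $\sigma^2KR\sum_{a\text{ missing}}\omega_a^2$. Let $g=\sum_a\omega_ag_a$ and $\hat f=\sum_\alpha\hat p_\alpha f_\alpha$. Using $Z(0)\ge KR$ and Proposition 1,
$$\mathbb E\big[\|g-\nabla\hat f(w_i)\|^2\mid\mathcal Y\big]\le\sigma^2V.$$
Moreover, $\|\nabla\hat f-\nabla f\|\le\frac\sigma K\sum_a|\hat\pi_a-\pi_a|\le\sigma\sqrt X$ everywhere.

Smoothness gives
$$\|\nabla f(w_i)\|^2\le2L\big(f(w_i)-f(w_{i+1})\big)+\|g-\nabla f(w_i)\|^2,$$
and also $\|\nabla f(w_N)\|^2\le2L(f(w_N)-\inf f)$. By (1), the values $\sigma^2V$ of the closed epochs sum to at most $L\Delta$. Therefore
$$\sum_{i=0}^N\mathbb E\big[\|\nabla f(w_i)\|^2\mid\mathcal Y\big]\le4L\Delta+2N\sigma^2X.$$
Dividing by $N+1$ proves the lemma. ∎

## Appendix D: Proof of Lemma 2

**Step 1: Few epochs imply many quiet rounds.** Mark round $T_0$ and the $N$ closing rounds. Fix an integer $\ell\ge1$. Call $t\in(T_0,T]$ *quiet* if, for every integer $m\ge1$, the interval $(t-m\ell,t]$ contains fewer than $m$ marks.

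Take the last round that is not quiet, together with an interval witnessing this, and repeat to the left of that interval. The resulting intervals are disjoint and cover all rounds that are not quiet. Their total length is at most $\ell(N+1)$. So if $\ell(N+1)\le T/4$, at least half of the rounds in $(T_0,T]$ are quiet.

At a quiet round, the current epoch has length at least $\ell$ and does not close. Hence
$$\sigma^2V>L\Delta\ell/T.\tag{4}$$
Also, the $m$-th latest closing round, if it exists, is at most $t-m\ell$.

**Step 2: Shortage lengths.** Fix $t$. For $\pi_a>0$, put $\lambda_a=\pi_aB_s\ell/4$. Let $H_a$ be the largest $m\ge1$ with $t-m\ell\ge T_0$ and $n_a((t-m\ell,t])<\lambda_am$. Set $H_a=0$ if there is no such $m$ or if $\pi_a=0$.

If $2^im\le H_a<2^{i+1}m$, then the last $2^im\ell$ rounds have fewer than $\frac12\pi_aB_s2^im\ell$ arrivals. Summing Proposition 2 over $i\ge0$ gives
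$$\Pr(H_a\ge m)\le\frac{120\,\Gamma\min\{\delta^2,\pi_a\}}{\pi_a^2m\ell}.\tag{5}$$

Suppose that $t$ is quiet, $\pi_a>0$, and the reserve of $a$ was full at round $T_0$. We claim that
$$\zeta_a\le16/\lambda_a+8\min\{\kappa H_a,KR\}.\tag{6}$$

If $b=0$, every reserve counts as full. Then $\zeta_a\le1/\lambda_a$ when $H_a=0$, and $\zeta_a\le KR=\kappa$ otherwise, so (6) holds.

Let $b>0$. At least half of the arrivals since any closing round were deposited. By Step 1, summing over $m\ge1$ with $t-m\ell\ge T_0$,
$$z_a\le\kappa+7\kappa\sum_m e^{-\kappa n_a((t-m\ell,t])/2}\le\kappa+7\kappa H_a+14/\lambda_a.$$
Together with $\zeta_a\le KR$, this proves (6) when $H_a\ge1$. It also does so when $H_a=0$ and $\lambda_a<2$, because then $\kappa\le2/\lambda_a$. If $H_a=0$ and $\lambda_a\ge2$, the epoch has had at least $\lambda_a$ arrivals, so $e_a\ge\lambda_a/3$. This proves (6) in all cases.

**Step 3: Bounding $V$.** Let $\bar H_\alpha$ be the least $x\ge0$ such that the strata $a\in\alpha$ with $\pi_aH_a\le x$ carry at least half of $\sum_{a\in\alpha}\pi_a$. Call these strata *retained*, and put
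$$U=\frac1{K^2}\sum_{a\text{ retained}}\pi_a^2\min\{\kappa H_a,KR\}.$$
Since the weights $\omega_a$ minimize $V$, any other feasible weights give an upper bound. We choose them as follows.

- If $\hat p_\alpha>2p_\alpha$, spread $\hat p_\alpha$ evenly over $\alpha$. These types contribute at most $\sum4RG(\hat p_\alpha-p_\alpha)^2\le4X$.
- Otherwise, spread $\hat p_\alpha$ over the retained strata in proportion to $\pi_a$. Each weight is then at most $4\pi_a/K$.

In the second case, a stratum whose reserve was not full at round $T_0$ has $\pi_a\le|\hat\pi_a-\pi_a|+b/(B_sT_0)$. Use $\zeta_a\le KR$ for these strata and (6) for the rest. At a quiet round we obtain
$$V\le\frac{1024}{KB_s\ell}+128U+X',\qquad X'=36X+32\Big(\frac{Rb}{B_sT_0}\Big)^2.\tag{7}$$

**Step 4: The tail of $U$.** We have
$$\mathbb E\min\{\kappa H_a,KR\}\le\kappa\sum_{m=1}^{\lceil KR/\kappa\rceil}\Pr(H_a\ge m),\qquad \lceil KR/\kappa\rceil\le KB.$$
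Since $\sum_a\min\{\delta^2,\pi_a\}\le K\nu$, inequality (5) gives $\mathbb EU\le C\kappa J\nu\Gamma/(K\ell)$.

Inequality (5) also gives $\Pr(\pi_aH_a>x)\le C\Gamma/(x\ell)$. If $\bar H_\alpha>x$, the strata with $\pi_aH_a>x$ carry more than half of the weight of $\alpha$. By Markov's inequality, $\Pr(\bar H_\alpha>x)\le C\Gamma/(x\ell)$. Integrating this tail,
$$\Pr\Big(\sum_\alpha\bar H_\alpha^2>x^2\Big)\le\sum_\alpha\mathbb E\min\{1,\bar H_\alpha^2/x^2\}\le\frac{CGR\Gamma}{x\ell}.$$
Because $H_a\le H_a^2$, we have $U\le\frac{\kappa}{KG}\sum_\alpha\bar H_\alpha^2$. Hence, for each fixed $t$ and $\ell$,
$$\Pr(U>x)\le C\min\left\{\frac{\kappa J\nu\Gamma}{K\ell x},\ \frac{R\Gamma}{\ell}\sqrt{\frac{\kappa G}{Kx}}\right\}.\tag{8}$$

**Step 5: Integration.** Let $Y=L\Delta/(N+1)$ and $y_0=C(L\Delta/T+\Phi_S)$, with $C$ large. For $y\ge y_0$, take $\ell=\lfloor yT/(4L\Delta)\rfloor\ge yT/(8L\Delta)$. Then $1024\sigma^2/(KB_s\ell)\le y/32$.

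Suppose $Y>y\ge32\sigma^2X'$. By Step 1, at least half of the rounds in $(T_0,T]$ are quiet. By (4) and (7), each quiet round has $U>y/(2048\sigma^2)$. Apply Markov's inequality to the number of rounds with this property. Writing $\Phi_B=\min\{y_1,y_2\}$ in the order of its definition, (8) gives
$$\Pr(Y>y\ge32\sigma^2X')\le C\min\{(y_1/y)^2,(y_2/y)^{3/2}\}.$$
Integrating over $y$ yields $\mathbb EY\le y_0+32\sigma^2\mathbb EX'+C\Phi_B$. Proposition 2 gives $\sigma^2\mathbb EX'\le C\Phi_\pi$. ∎

## Appendix E: Proof of Lemma 3

**Hidden variables.** Let $\varsigma=c_2\sigma/\epsilon$, with $c_2$ fixed below, and define $C_1$ by $\epsilon_*^2=1023/\varsigma^2$. By (2), we may assume $\varsigma^2\ge3KB$.

For each level $j\le\Lambda$ and type $\alpha$, draw $\mu_{\alpha,j}\in\mathbb R^d$ as follows. Levels and coordinates are independent of each other and of the labels. In each coordinate, $(\mu_{\alpha,j})_\alpha$ is a centered Gaussian vector with precision matrix $d(\varsigma^{-2}I+pp^\top)$. Put $v_j=\sum_\alpha p_\alpha\mu_{\alpha,j}$. A sample of type $\alpha$ has independent components $\xi_j\sim\mathcal N(\mu_{\alpha,j},\varsigma^2I/d)$.

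Observing $\xi_j$ for $n_\alpha$ fixed samples of each type adds $d\varsigma^{-2}\operatorname{diag}(n_\alpha)$ to the precision. By the Sherman–Morrison formula, the posterior covariance of $v_j$ is
$$\frac{S}{1+S}\cdot\frac Id,\qquad S=\varsigma^2\sum_\alpha\frac{p_\alpha^2}{1+n_\alpha}.\tag{9}$$
With no observations, $S\ge\varsigma^2/(GR)\ge3$. So for large $d$, with probability at least $0.95$, all $j$ and $\alpha$ satisfy
$$\tfrac12\le\|v_j\|^2\le2,\qquad\|\mu_{\alpha,j}\|\le2\varsigma.\tag{10}$$

**The functions.** Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,1/8]$ and $1$ on $[1/4,\infty)$. It is nonnegative with bounded second derivative, so $\Psi'^2\le C\Psi$. For $x=(x_1,\dots,x_\Lambda)\in(\mathbb R^d)^\Lambda$, put $\psi_0=1$ and
$$\theta_j=\frac{x_j}{\sqrt{1+\|x_j\|^2}},\quad y_j=\langle v_j,\theta_j\rangle,\quad\psi_j=\Psi(y_j),\quad\gamma_j=\psi_{j-1}\prod_{l\ge j}(1-\psi_l).$$
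Define
$$\bar f(x)=\sum_j\sqrt{1+\|x_j\|^2}-4\sum_j\psi_{j-1}(y_j+2),$$
$$\bar F(x;\xi)=\bar f(x)-4\sum_j\gamma_j\langle\xi_j-v_j,\theta_j\rangle.$$
The $p$-weighted mean of $\bar F$ is $\bar f$. Under (10), the following three properties hold.

*(i) Regularity.* Each summand of $\bar f$ has bounded gradient and Hessian, and involves at most two consecutive blocks. Hence $\bar f$ is $C_2$-smooth for an absolute constant $C_2$, and $\|\nabla\bar f\|^2\le C\Lambda$. Also $\bar f(0)-\inf\bar f\le16\Lambda$.

*(ii) Noise.* Let $D=\max_j\|\xi_j-v_j\|$. Consider independent coins indexed by $0,\dots,\Lambda$, with success probabilities $\psi_l$. Then $\gamma_j$ is the probability that the last success is at $j-1$. Thus $\sum_j\gamma_j\le1$, and differentiating the inner products in $\bar F-\bar f$ contributes a vector of norm at most $4D$.

Coin $l$ affects the last success only if all later coins fail. So the derivative of $\bar F-\bar f$ with respect to $\psi_l$ is at most $8D\prod_{i>l}(1-\psi_i)$ in absolute value. The gradients of the $\psi_l$ lie in orthogonal blocks and satisfy $\|\nabla\psi_l\|^2\le C\psi_l$. Their total contribution has squared norm at most
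$$CD^2\sum_l\psi_l\prod_{i>l}(1-\psi_i)\le CD^2.$$
For $d\ge\ln\Lambda$, every type therefore has $\mathbb E\|\nabla\bar F-\nabla\bar f\|^2\le C\,\mathbb ED^2\le C\varsigma^2$.

*(iii) Large gradient.* Suppose $y_\Lambda<1/8$, and let $j$ be the first index with $y_j\le1/4$. Put $u=\|\theta_j\|^2$. Since $\psi_{j-1}=1$, $\Psi'\ge0$ and $|y_l|\le2$, there is $\beta\ge4$ with
$$\nabla_{x_j}\bar f=\theta_j-\beta\sqrt{1-u}\,(v_j-y_j\theta_j).$$
Using $y_j^2\le\|v_j\|^2u$,
$$\langle v_j-y_j\theta_j,\,v_j-\theta_j\rangle\ge(\|v_j\|^2-y_j)(1-u)\ge(1-u)/4.$$
Therefore $\langle\nabla_{x_j}\bar f,\theta_j-v_j\rangle\ge u-\frac14+(1-u)^{3/2}\ge\frac14$. As $\|\theta_j-v_j\|\le3$, we get $\|\nabla\bar f\|\ge1/12$.

**Scaling.** Set $w_0=0$ and
$$F(w;\xi)=\frac{(24\epsilon)^2C_2}{L}\,\bar F\Big(\frac{Lw}{24\epsilon C_2};\xi\Big).$$
By (i), (ii) and $L\Delta\le\sigma^2$, small absolute constants $c_1,c_2$ ensure Assumptions 3 and 4 whenever (10) holds. By (iii), $y_\Lambda<1/8$ then implies $\|\nabla f\|\ge2\epsilon$.

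**Information.** Treat the output as a last query in round $T$. Start a counter at $j=1$, with $\tau_1=1$. When a query in round $t$ has $y_j\ge1/8$, set $\tau_{j+1}=t$ and increase the counter before answering.

A query made at counter value $j\le\Lambda$ is *bad* if either of the following holds:

- $y_l\ge1/8$ for some $l>j$;
- $y_j\ge1/8$ and $[\tau_j,t]$ is not informative.

Let $\bar F_j$ be $\bar F$ with $\psi_l$ replaced by $0$ for all $l\ge j$. In $\bar F_j$ the terms containing $v_j$ cancel. So it depends only on $v_1,\dots,v_{j-1}$ and $\xi_1,\dots,\xi_j$. Before the first bad query, all answers agree with $\bar F_j$ for the current counter value $j$.

Define auxiliary run $j$ by always answering with these truncated functions and never raising the counter above $j$. If the first bad query of the real run is made at value $j$, the same bad query is made in auxiliary run $j$.

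In that run, condition on the labels, the algorithm's randomness and all variables of levels below $j$. This determines whether the counter reaches $j$, the round $\tau_j$, and the caches at the start of that round. Fix a round $t\ge\tau_j$ and the index of a query made at value $j$ in that round.

For $l>j$, the query is independent of $v_l$. Hence $\Pr(y_l\ge1/8)\le e^{-cd}$.

The query depends on level $j$ only through the components $\xi_j$ of the samples counted for $[\tau_j,t]$, and this set of samples is fixed by the conditioning. If the interval is not informative, then $S>1023$ in (9). The posterior mean of $v_j$ is then a centered Gaussian vector with independent coordinates of variance at most $1/(1024d)$. Its norm exceeds $1/16$ with probability at most $e^{-cd}$. The residual is independent of the query and has covariance at most $I/d$. Its inner product with $\theta_j$ reaches $1/16$ with probability at most $e^{-cd}$.

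By a union bound, a bad query occurs with probability at most $2\Lambda^2T(q+1)e^{-cd}$. This is below $0.05$ for large $d$.

So with probability at least $0.4$, (10) holds and there is neither a bad query nor a chain. The counter then stays at most $\Lambda$, and the output has $y_\Lambda<1/8$. By averaging, some fixed choice of means satisfying (10) gives $\mathbb E\|\nabla f(\hat w)\|^2\ge0.4\cdot4\epsilon^2>\epsilon^2$. ∎

## Appendix F: Proof of Theorem 2

It suffices to treat the three terms separately. Let $R'=\lfloor R/2\rfloor\ge2R/5$; if $R$ is odd, one label is unused. A *block* consists of $\Gamma+1$ consecutive rounds. By (2), we may take $\Lambda\ge44$ and $KB\epsilon_*^2/\nu$ below any given absolute constant.

### 1) The term $T_B$

**Parameters.** Call $R'$ labels *rare* and another $R'$ labels *common*. There are $n=GR'$ rare types. Put
$$\pi_0=\frac{13\epsilon_*\sqrt{KB}}{R'},\qquad\chi=\frac{\nu}{16R\pi_0},\qquad s_0=\Big\lceil\frac n{100\ln n}\Big\rceil.$$
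If $\chi\ge1$, take $h=1$ and $s=\min\{s_0,\lfloor\chi^2\rfloor\}$. Otherwise take $s=1$ and $h=\lceil\chi B_s\rceil/B_s$. Set
$$D=\Big\lfloor\frac{h\sqrt s}{R'\pi_0}\Big\rfloor,\qquad \pi_*=\frac{hs}{DR'},\qquad\ell=\Big\lfloor\frac{DR'}8\Big\rfloor.$$
In the first case, $h\sqrt s/(R'\pi_0)\ge s/(R'\chi\pi_0)\ge32s$. In the second case this quantity is at least $\nu/(16RR'\pi_0^2)\ge8$. Thus $D\ge8s$, and it follows that
$$\sqrt s\,\pi_0\le\pi_*\le2\sqrt s\,\pi_0,\qquad h\pi_*\le\frac{\delta^2}8+\frac1{R'B_s},\qquad\ell\ge\frac{\min\{\chi,\sqrt{s_0}\}}{64\pi_0}.\tag{11}$$

**The stream.** A *word* is a random binary string of length $D$. Its number of ones is $0$ or $2s$, each with probability $(1-s/D)/(2s)$, and is $s$ otherwise. The ones are placed uniformly at random. Their number has the same mean and variance as $\mathrm{Bin}(D,s/D)$. By exchangeability, the bits are pairwise independent with mean $s/D$. A word is all zero with probability at least $1/(4s)$.

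Clients in a group receive identical labels, and different groups are independent. Divide time into independent *windows* of $\ell$ blocks. In each window, every rare type gets its own sequence of independent words.

In each block, each group selects one of its rare types uniformly at random and reads that type's next unread bit. If the bit is $1$, the type has a *burst*: it takes $hB_s$ of the labels in each round of the block. All other labels are independent and uniform over the common labels.

Different blocks read different bits. Their label proportions are therefore pairwise independent, with a common mean that we take as the long-term distribution. A rare label has mean $\pi_*$ and variance at most $h\pi_*$. Conditioning on the bit shows that a common label has variance at most $h\pi_*+1/(R'B_s)$. By (2) and (11), both are at most $\delta^2$. So Assumption 1 holds.

**Counting informative intervals.** Call a rare type *thin* if at most $8KB/n$ of its samples are cached. At any time, at least $7n/8$ rare types are thin.

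Suppose that at least $n/(16s)$ rare types are thin at the start of an interval and have no arrivals in it. Since $n\le KB$, every subinterval satisfies
$$\sum_\alpha\frac{p_\alpha^2}{1+n_\alpha}\ge\frac n{16s}\cdot\frac{\pi_*^2}{G^2}\cdot\frac n{9KB}>\epsilon_*^2.$$
Call such an interval *blocked*. Any run of blocks with at most $3n/4$ bursts is blocked.

A window has $G\ell\le Dn/8$ selections. It therefore touches at most $9n/8$ words and has at most $9sn/4$ bursts. One block has at most $G\le n/2$ bursts. Cutting greedily, every window splits into at most $1+9s\le10s$ blocked pieces.

Next, condition on the past and on the selections in a window. At least $3n/4$ rare types are thin at its start and are selected at most $D$ times. Independently, each has an all-zero first word with probability at least $1/(4s)$. By the Chernoff bound, the whole window is blocked except with probability $e^{-n/(50s)}$.

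The expected number of pieces per window is thus at most $1+10se^{-n/(50s)}\le11$. This is clear for $s=1$. For $s\ge2$ it follows from $s\le n/(50\ln n)$.

Let $W=\lceil T/((\Gamma+1)\ell)\rceil$. With probability at least $1/2$, the interval $[1,T]$ splits into at most $22W$ blocked pieces. The rounds of a chain must lie in $\Lambda+1$ different pieces. Lemma 3 therefore applies whenever $T\le\Lambda\Gamma\ell/44$. By (11) and $\ln n\le J$, this threshold is at least $cT_B$.

### 2) The term $T_S$

Use the same stream. By Cauchy–Schwarz, an informative interval of length $m$ satisfies
$$1\le\epsilon_*^2\sum_\alpha(1+n_\alpha)\le\epsilon_*^2(2KB+KB_sm).$$
Since $KB\epsilon_*^2\le1/4$, this gives $m\ge1/(2KB_s\epsilon_*^2)\ge2$. Consecutive rounds of a chain thus differ by at least $1/(4KB_s\epsilon_*^2)$. No chain exists when $T\le\Lambda/(4KB_s\epsilon_*^2)$. This threshold is at least $cT_S$, and Lemma 3 applies.

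### 3) The term $T_\pi$

We use Le Cam's two-point method in one dimension; unused coordinates can be added. Give $R'$ labels the sign $+1$ and another $R'$ labels the sign $-1$. Put
$$h=\frac{\lceil\sqrt\nu B_s/4\rceil}{B_s},\qquad\vartheta_0=\frac{4\epsilon}{h\sigma}\le\frac14,\qquad\vartheta\in\{\pm\vartheta_0\}.$$

All clients receive the same labels. Windows are independent and now consist of $R'$ blocks. In each window, draw independent signs $\iota,\iota'$ with mean $\vartheta$. Assign to each block a label of sign $\iota$. These labels are independent and uniform if $\iota'=\iota$, and form a uniform permutation otherwise. In each round, $hB_s$ labels equal the block's label. The others are independent and uniform over the $2R'$ labels.

Consider a label whose sign has probability $\beta$. It is assigned to a given block with probability $\beta/R'$, and to two given blocks with probability $\beta^2/R'^2$. Its proportions in different blocks are therefore uncorrelated. Their variance is at most $h^2/R'+1/(2R'B_s)$. This is at most $\delta^2$ by (2) and $h^2\le\nu/8+2/B_s$. So Assumption 1 holds, and the mean sign of a sample is $h\vartheta$.

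Let $\varphi'(w)$ be $Lw$ clipped to $[-\sigma/2,\sigma/2]$. Take $w_0=0$ and
$$F(w;\xi)=\varphi(w)+\tfrac\sigma2\operatorname{sign}(\xi)\,w.$$
Then $f'=\varphi'\pm2\epsilon$, and the initial gap is $2\epsilon^2/L\le\Delta$. Assumptions 2–4 hold. At every $w$, the squared derivatives of the two objectives sum to at least $8\epsilon^2$.

The observations depend on $\vartheta$ only through two signs per window. Each sign contributes Kullback–Leibler divergence at most $4\vartheta_0^2$. If $T\le\Gamma R'/(32\vartheta_0^2)$, there are at most $1/(16\vartheta_0^2)$ windows. Pinsker's inequality then bounds the total variation distance by $1/2$. The two expected errors sum to at least $4\epsilon^2$, so one of them exceeds $\epsilon^2$. Since $h^2\ge\nu/16$, this threshold on $T$ is at least $cT_\pi$. ∎

## Appendix G: Proof of Corollary 1

The lower bound is Theorem 2. For the upper bound, take
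$$b=\min\big\{\lfloor B/(2R)\rfloor,\ \lceil J^2\nu\Gamma B_s\rceil\big\}.$$
Condition (2) gives $\nu B_s\ge1$, so $b\ge J$. Let $T\ge C(T_S+J^2T_B+T_\pi)$ with $C$ large. We check that each term of Theorem 1 is at most a small multiple of $\epsilon^2$.

Since $KB_s\epsilon^2\le\sigma^2$, the bound $T\ge CT_S$ handles $L\Delta/T$ and $\Phi_S$.

If $b$ equals its first entry, then $\kappa\le4JR/B$, and $T\ge CJ^2T_B$ handles $\Phi_B$. Otherwise $\kappa J\nu\Gamma\le1/B_s$, so $\Phi_B\le\Phi_S$.

Finally, $Rb/B_s\le2J^2R\nu\Gamma$ and $J^2=O(\sqrt{KB})=O(\sigma/\epsilon)$. Hence $T\ge CT_\pi$ handles both parts of $\Phi_\pi$. ∎
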